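# Constant rank constraint qualifications without the rank theorem, applied to an augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Haeser, Schuverdt and Silva proved that, for finitely many smooth constraints in $\mathbb R^n$, the relaxed constant positive linear dependence condition (RCPLD) turns approximate KKT points into KKT points, implies Abadie's condition and gives an error bound. We extend these three statements to constraints $G(x)\in C$, where $G$ is a differentiable map between arbitrary Banach spaces, $G'$ is continuous at the point of interest and $C$ is closed and convex. Our hypothesis, called CRMS, follows from RCPLD and also from Robinson's condition. It does not require complemented kernels or ranges.

We obtain KKT conditions at feasible strong limit points of an augmented Lagrangian method with Hilbert space valued penalized constraints, in two cases: equations with finitely many inequalities, and a convex lower-level set that is kept exactly. We also prove that the facial constant rank conditions of nonlinear second-order cone and semidefinite programming imply an error bound. Finally, for finitely many constraints in $\mathbb R^n$, we derive Abadie's condition from a single rank bound when the constraints are merely differentiable.

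**Key words:** Constraint Qualifications, Error Bounds, Banach Spaces, Conic Programming.

**AMS Subject Classification:** 90C30, 90C48, 49K27, 65K05.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x),\quad\text{subject to}\quad x\in\Omega=\{x\in X\mid G(x)\in C\},\tag{1}$$

where $X$ and $Y$ are real Banach spaces, $f:X\to\mathbb R$ and $G:X\to Y$ are Fréchet differentiable, and $C\subset Y$ is closed and convex. The constraints are in *standard form* when $G=(h,g)$ and $C=\{0\}\times\mathbb R^p_-$, with $h$ taking values in a Banach space. In that case $\mathcal A(x)=\{j\mid g_j(x)=0\}$ is the active set.

A point $x\in\Omega$ is a KKT point if

$$f'(x)+G'(x)^*\lambda=0\quad\text{for some }\lambda\in N_C(G(x)).$$

The *error bound* holds at $x$ if, for some $\alpha>0$ and all $y$ near $x$,

$$\operatorname{dist}(y,\Omega)\le\alpha\operatorname{dist}(G(y),C).\tag{2}$$

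Andreani, Haeser, Schuverdt and Silva [6] introduced the following condition for $X=\mathbb R^n$ and finitely many constraints in standard form.

**Definition 1 (RCPLD)** *Let $\{\nabla h_i(x)\}_{i\in I}$ be a basis of the span of the equality gradients at $x\in\Omega$. RCPLD holds at $x$ if, for all $y$ near $x$, the equality gradients have the same rank, and $\{\nabla h_i(y)\}_{i\in I}\cup\{\nabla g_j(y)\}_{j\in J}$ is linearly dependent for each $J\subset\mathcal A(x)$ such that this family has a nontrivial dependence at $x$ with nonnegative coefficients on $J$.*

Their central result is that an approximate KKT (AKKT) point satisfying RCPLD is a KKT point, which gives the convergence of an augmented Lagrangian method [6, Theorem 2 and Corollary 3]. They also derive Abadie's condition and, assuming second derivatives, the error bound [6, Theorems 3 and 7].

For continuously differentiable problems of that form, much more is now known. RCPLD can be replaced by the constant rank of the subspace component (CRSC) [7], and the error bound does not need second derivatives [18]. Cone continuity is the weakest condition under which AKKT implies KKT [8]. For constraints with locally Lipschitz derivatives, the error bound characterizes the boundedness of the augmented Lagrangian multipliers [5]; see also [20].

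Less is known outside that setting. The abstract analogue of cone continuity in Banach spaces is studied in [13]. The constant rank results that we know of treat finitely many constraints [9], or rely on topological splittings and the rank theorem [10, 11]. Splittings are avoided in [1], but for an exact sequence of two maps. For conic constraints, constant rank conditions based on faces were introduced in [4, 2]. Their relation to the error bound was determined in [17] for affine second-order cone constraints, and we know of no such result for nonlinear ones. The sequential conditions of [3] do give an error bound, but they are of a different type.

We prove the following results.

- An operator equation between Banach spaces has constant rank, in the sense of Definition 2, exactly when its nearby level sets satisfy a common error bound (Theorem 1). Neither surjectivity nor a splitting is needed.
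- A condition for (1) that we call *constant rank modulo a subspace* (CRMS) follows from RCPLD, even with infinitely many equations (Theorem 2). It gives the error bound, Abadie's condition and the passage from AKKT to KKT (Theorems 3 and 4, Corollary 1). These are our main results.
- CRMS gives KKT conditions at feasible strong limit points of an augmented Lagrangian method, in the two cases of Theorem 5.
- The conic CRSC condition of [2] implies the error bound when the relevant face is amenable, in particular in nonlinear second-order cone and semidefinite programming (Theorem 6, Corollary 2). Without amenability the implication can fail.
- For finitely many constraints in $\mathbb R^n$, a rank bound of CRSC type implies Abadie's condition without any continuity of the gradients (Theorem 7).

For finitely many $C^1$ constraints in $\mathbb R^n$, Theorems 3 and 4 recover the known results on CRSC. In $\mathbb R^n$ the gains are nonpolyhedral sets $C$ and lower smoothness.

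Except in Section 5, *the derivatives of the data are assumed to be norm continuous at the point $x$ under consideration*. By the mean value inequality, for each $\varepsilon>0$ there is then a ball around $x$ on which

$$\|G'(y)-G'(x)\|\le\varepsilon,\qquad\|G(y)-G(z)-G'(x)(y-z)\|\le\varepsilon\|y-z\|.\tag{3}$$

All arguments are local, so the maps need only be defined near $x$.

Our conventions are these:

- $B(x,\delta)$ is a closed ball, $t_+=\max\{t,0\}$, and $K^\circ$ is the polar of a cone $K$.
- A point is *within $b$ of* a set if some element of the set is at distance at most $b$ from it.
- $T_C$ and $N_C$ are the tangent and normal cones of convex analysis.
- $T_\Omega(x)$ consists of the limits of $(y^k-x)/t_k$ with $y^k\in\Omega$ and $t_k\downarrow0$, and $V(x)=\{d\mid G'(x)d\in T_C(G(x))\}$. Abadie's condition is $T_\Omega(x)=V(x)$.

## 2 Constant rank condition for operator equations

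Counting dimensions is not enough in infinite dimensions. The derivatives of $(u,v,t)\mapsto(u,0,t^2)$ on $\ell^2\times\ell^2\times\mathbb R$ all have closed range, and their kernels, ranges and cokernels have constant dimension. Still, the zero set has no error bound. We therefore use a quantitative definition.

**Definition 2** *A map $H:X\to Z$ between Banach spaces has* constant rank *at $x$ if there is $\kappa>0$ such that, for all $y$ near $x$, every $d\in X$ is within $\kappa\|H'(y)d\|$ of $\ker H'(y)$.*

This says that the reduced minimum modulus [21] of $H'(y)$ stays away from zero. For a nonzero matrix, that modulus is the least positive singular value. Since the singular values of $H'(y)$ tend to those of $H'(x)$, in finite dimensions Definition 2 says exactly that the rank is constant near $x$.

We first record some standard consequences of the error bound. They use differentiability at $x$ only.

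**Lemma 1** *Assume (2) near $x\in\Omega$, and put $A=G'(x)$ and $T=T_C(G(x))$. Then:*

1. *$T_\Omega(x)=V(x)$.*
2. *Every $d\in X$ is within $4\alpha\operatorname{dist}(Ad,T)$ of $V(x)$.*
3. *If $f'(x)d\ge0$ for all $d\in V(x)$, then $x$ is a KKT point.*

**Proof:** The inclusion $T_\Omega(x)\subset V(x)$ follows from differentiability. The sets $(C-G(x))/t$ increase as $t\downarrow0$, and their union is dense in $T$. Hence (2) gives

$$\operatorname{dist}(x+td,\Omega)\le\alpha t\operatorname{dist}(Ad,T)+o(t),$$

which proves item 1.

Let $b=\operatorname{dist}(Ad,T)>0$. For small $t$ there is $d_t$ with $x+td_t\in\Omega$ and $\|d_t-d\|\le2\alpha b$. As $d_t$ is bounded, Fréchet differentiability gives $\operatorname{dist}(Ad_t,T)\to0$. So a correction of norm at most $2\alpha b$ at least halves $b$. Repeating the correction and using completeness proves item 2.

Under the hypothesis of item 3 we get $-f'(x)d\le q(Ad)$ for all $d$, where $q(v)=4\alpha\|f'(x)\|\operatorname{dist}(v,T)$ is sublinear. Thus $Ad\mapsto-f'(x)d$ is a well defined linear functional on $\operatorname{Im}A$. By the Hahn–Banach theorem it has an extension $\lambda\le q$ to $Y$. This $\lambda$ is continuous and nonpositive on $T$, so it is a Lagrange multiplier. $\square$

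The next lemma takes the place of the rank theorem. It moves a point a prescribed distance while changing $H$ as little as we wish. The maximality argument is of the kind used for flow invariance by Brézis and Browder [15].

**Lemma 2** *Let $B$ be a ball around $x$ on which the property in Definition 2 holds and $\|H'(y)-H'(x)\|\le\varepsilon$, where $\kappa\varepsilon\le1$. Let $v\in\ker H'(x)$ and $B(z,2\|v\|)\subset B$. For every $\sigma>0$ there is $z'$ with*

$$\|z'-z-v\|\le\kappa\varepsilon\|v\|,\qquad\|H(z')-H(z)\|\le\sigma.$$

**Proof:** Define a partial order on $[0,1]\times X$ by writing $(t,u)\preceq(t',u')$ if $t\le t'$ and

$$\|u'-u-(t'-t)v\|\le\kappa\varepsilon\|v\|(t'-t),\qquad\|H(u')-H(u)\|\le\sigma(t'-t).$$

Along a chain, $u$ is a $2\|v\|$-Lipschitz function of $t$. It therefore has a limit as $t$ tends to its supremum over the chain, and by continuity of $H$ this limit gives an upper bound. By Zorn's lemma there is a maximal element $(t,u)\succeq(0,z)$. It satisfies $u\in B(z,2\|v\|)$.

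Choose $v'\in\ker H'(u)$ with $\|v'-v\|\le\kappa\|H'(u)v\|\le\kappa\varepsilon\|v\|$. We have $H(u+sv')-H(u)=o(s)$. If $t<1$, then $(t+s,u+sv')$ would be strictly larger than $(t,u)$ for small $s>0$. Hence $t=1$, and we take $z'=u$. $\square$

**Theorem 1** *A map $H:X\to Z$ has constant rank at $x$ if, and only if, there are $\alpha>0$ and an open neighborhood $U$ of $x$ such that, for all $y,z\in U$, the point $y$ is within $\alpha\|H(y)-H(z)\|$ of $H^{-1}(H(z))$.*

**Proof:** If the second property holds, apply item 2 of Lemma 1 at each $z\in U$, with $C=\{H(z)\}$. This gives constant rank with $\kappa=4\alpha$.

Conversely, assume constant rank. Put $\varepsilon=1/(8\kappa)$, and choose $B(x,\delta)$ on which Definition 2 and (3) hold for $H$. Let $y,z\in B(x,\delta/11)$ and $a=\|H(y)-H(z)\|>0$. We claim that there is $u$ with

$$\|u-y\|\le8\kappa a,\qquad\|H(u)-H(z)\|\le a/2.\tag{4}$$

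Suppose that $u$ satisfies the second inequality and that $D=\|y-u\|$ satisfies $8\kappa a<D\le\|y-z\|$. Choose $v\in\ker H'(x)$ with

$$\|y-u-v\|\le\kappa\|H'(x)(y-u)\|\le\kappa(2a+\varepsilon D)\le3D/8.$$

Then $\|v\|\le2D\le4\delta/11$ and $\|u-x\|\le3\delta/11$, so Lemma 2 applies at $u$. It gives $u'$ with $H(u')$ arbitrarily close to $H(u)$ and

$$\|y-u'\|\le3D/8+2\kappa\varepsilon D=5D/8.$$

Start at $u=z$ and repeat this step with $\sigma=a/4,a/8,\dots$. The second inequality in (4) is preserved, and the first is reached after finitely many steps. This proves the claim.

Choose $U$ so that $\|y-x\|+16\kappa\|H(y)-H(z)\|\le\delta/11$ for all $y,z\in U$. Keep $z$ fixed and apply the claim repeatedly, each time replacing $y$ by the point just obtained, and stopping if $a=0$. The total displacement is at most $16\kappa\|H(y)-H(z)\|$, so these points stay in $B(x,\delta/11)$. They reach, or converge to, a point of $H^{-1}(H(z))$. Thus $\alpha=16\kappa$ works. $\square$

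## 3 Constant rank modulo a subspace constraint qualification

We separate the constraint into a part that behaves as an equation and a part that satisfies Robinson's condition. This idea comes from facial reduction [14] and from CRSC [7, 2].

**Definition 3 (CRMS)** *Let $x\in\Omega$, $A=G'(x)$ and $C_x=C-G(x)$. For a closed subspace $W\subset Y$, let $Q:Y\to Y/W$ be the quotient map and let $F=C_x\cap W$. We say that* constant rank modulo a subspace *holds at $x$ if $W$ can be chosen so that:*

- *(a) $Q\circ G$ has constant rank at $x$;*
- *(b) $(\operatorname{Im}A\cap W)-F$ is a neighborhood of $0$ in $W$;*
- *(c) for some $\beta>0$, $\operatorname{dist}(v,F)\le\beta\operatorname{dist}(v,C_x)$ for all $v\in\operatorname{Im}A+W$ near $0$.*

Only (a) involves derivatives at points other than $x$. For $W=Y$, items (a) and (c) are automatic, and (b) is Robinson's constraint qualification.

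To compare CRMS with RCPLD, we first state the latter for operator equations.

**Definition 4** *For constraints in standard form, let $a_j(y)$ be the restriction of $g_j'(y)$ to $\ker h'(y)$. RCPLD holds at $x\in\Omega$ if $h$ has constant rank at $x$ and the following is true for each $J\subset\mathcal A(x)$: if $\sum_{j\in J}\mu_ja_j(x)=0$ for some nonzero $\mu\ge0$, then $\{a_j(y)\}_{j\in J}$ is linearly dependent for all $y$ near $x$.*

In finite dimensions this is Definition 1, because $\{\nabla h_i(y)\}_{i\in I}$ is then a basis of $(\ker h'(y))^\perp$ for $y$ near $x$.

**Theorem 2** *RCPLD implies CRMS.*

**Proof:** Let $J_-$ be the union of the supports of the vectors $\mu\ge0$ with $\sum_{j\in\mathcal A(x)}\mu_ja_j(x)=0$. By adding such vectors we find one, $\bar\mu$, whose support is $J_-$. Apply Tucker's theorem of the alternative to the subspace $\{(a_j(x)d)_{j\in\mathcal A(x)}\mid d\in\ker h'(x)\}$. It gives $\bar d\in\ker h'(x)$ with

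$$g_j'(x)\bar d=0\quad(j\in J_-),\qquad g_j'(x)\bar d<0\quad(j\in\mathcal A(x)\setminus J_-).\tag{5}$$

Take $W=\{0\}\times\{w\in\mathbb R^p\mid w_j=0,\ j\in J_-\}$. Then $Q\circ G$ is identified with $H=(h,g_{J_-})$.

For small $t>0$, the vector $tA\bar d$ is interior to $F$ relative to $W$. This gives (b).

For (c), let $v=(v_0,v_1,\dots,v_p)\in Ad+W$, so that $v_0=h'(x)d$ and $v_j=g_j'(x)d$ for $j\in J_-$. The functional $\sum_j\bar\mu_jg_j'(x)$ vanishes on $\ker h'(x)$. Definition 2 therefore gives a constant $b$ with $|\sum_j\bar\mu_jv_j|\le b\|v_0\|$. Hence

$$\sum_{j\in J_-}\bar\mu_j|v_j|\le2\sum_{j\in J_-}\bar\mu_j(v_j)_++b\|v_0\|.$$

In the sum norm, $\operatorname{dist}(v,C_x)=\|v_0\|+\sum_j(v_j+g_j(x))_+$. The formula for $\operatorname{dist}(v,F)$ is the same, with $|v_j|$ in place of $(v_j)_+$ for $j\in J_-$. So (c) holds.

It remains to prove (a). By the constant rank of $h$, each $v\in\ker h'(x)$ is the limit, as $y\to x$, of vectors $v(y)\in\ker h'(y)$. Let

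$$\Lambda(y)=\Big\{\mu\in\mathbb R^{J_-}\ \Big|\ \sum_j\mu_ja_j(y)=0\Big\}.$$

Testing on $v(y)$ shows that limits of elements of $\Lambda(y)$, as $y\to x$, belong to $\Lambda(x)$.

Since $\Lambda(x)$ contains the strictly positive vector $\bar\mu$, it has a basis of unit vectors $\mu^1,\dots,\mu^q$ lying on extreme rays of $\Lambda(x)\cap\mathbb R^{J_-}_+$. By extremality, any element of $\Lambda(x)$ supported in the support of $\mu^i$ is a multiple of $\mu^i$. RCPLD provides unit vectors $\mu^i(y)\in\Lambda(y)$ supported there. After a choice of signs, $\mu^i(y)\to\mu^i$. Thus $\dim\Lambda(y)\ge q$, and the rank of $\{a_j(y)\}_{j\in J_-}$ does not exceed its value at $x$.

Choose a basis $\{a_j(x)\}_{j\in J_0}$ from this family, and vectors $v_i\in\ker h'(x)$ with $a_j(x)v_i=\delta_{ij}$ for $i,j\in J_0$. The matrix $(a_j(y)v_i(y))$ tends to the identity. Hence $\{a_j(y)\}_{j\in J_0}$ is independent, and by the rank bound it spans all $a_j(y)$, $j\in J_-$.

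Given $d$, choose $d_1\in\ker h'(y)$ with $\|d-d_1\|\le\kappa\|h'(y)d\|$. Subtract from $d_1$ the combination of the $v_i(y)$ that makes all $a_j(y)$, $j\in J_0$, vanish. The result lies in $\ker H'(y)$. Both corrections are bounded by a fixed multiple of $\|H'(y)d\|$, which proves (a). $\square$

The proofs of (b) and (c) used Definition 2 for $h$ only at $y=x$, where it is automatic in finite dimensions. So for finitely many constraints in $\mathbb R^n$, CRMS with this $W$ is exactly CRSC.

In the next lemma and in the proofs of Theorems 3 and 4, we translate $C$ and $G$ so that $G(x)=0$. The lemma is a Lyusternik–Graves iteration. We will apply it both to $G$ and to its nearby derivatives.

**Lemma 3** *Assume (b) and let $\alpha>0$. There are $\varepsilon,\gamma>0$ and, for each $\delta>0$, a number $\delta'>0$ with the following property. Suppose that $\Phi:X\to Y$ satisfies:*

- *$\Phi(0)=0$ and $\Phi-A$ is $\varepsilon$-Lipschitz on $B(0,\delta)$;*
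- *every $u\in B(0,\delta)$ is within $\alpha\|Q\Phi(u)\|$ of $\Phi^{-1}(W)$.*

*Then every $u\in B(0,\delta')$ is within $\gamma\operatorname{dist}(\Phi(u),F)$ of $\Phi^{-1}(F)$.*

**Proof:** We use the Robinson–Ursescu theorem [12, Section 2.3]. If a multifunction $\Psi$ between Banach spaces has closed convex graph, $0\in\Psi(0)$, and $0$ is interior to its range, then $\operatorname{dist}(d,\Psi^{-1}(w))$ is at most a constant times $\operatorname{dist}(w,\Psi(d))$ for all small $d$ and $w$.

Apply this at $d=0$ to $\Psi(d)=F-Ad$, from $A^{-1}(W)$ to $W$. We obtain $\ell,\delta_0>0$ such that, for each $w\in W$ with $\|w\|\le\delta_0$, some $d$ satisfies

$$w+Ad\in F,\qquad\|d\|\le\ell\operatorname{dist}(w,F).\tag{6}$$

Put

$$L=\|A\|+1,\quad\ell_1=\ell(1+L\alpha),\quad\varepsilon=\min\{1,1/(2\ell_1)\},\quad\gamma=2(\alpha+\ell_1),$$

and choose $\delta'$ with $(1+\gamma L)\delta'\le\min\{\delta,\delta_0/L\}$. Write $e(u)=\operatorname{dist}(\Phi(u),F)$. Since $0\in F\subset W$, we have $\|Q\Phi(u)\|\le e(u)\le L\|u\|$ on $B(0,\delta)$.

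Given $u\in B(0,\delta')$, choose $z$ with $\Phi(z)\in W$ and $\|z-u\|\le\alpha e(u)$. Then $e(z)\le(1+L\alpha)e(u)$. Take $d$ from (6) with $w=\Phi(z)$, and put $u^+=z+d$. We get

$$\|u^+-u\|\le\tfrac\gamma2e(u),\qquad e(u^+)\le\|\Phi(z+d)-\Phi(z)-Ad\|\le\varepsilon\ell_1e(u)\le\tfrac12e(u).$$

Repeat this construction. By induction, all points produced are at distance at most $\gamma e(u)$ from the initial $u$. They lie in $B(0,(1+\gamma L)\delta')$, where the estimates used above are valid. Their limit belongs to $\Phi^{-1}(F)$. $\square$

**Theorem 3** *If CRMS holds at $x\in\Omega$, then the error bound holds at $x$.*

**Proof:** By Theorem 1 applied to $Q\circ G$, there is $\alpha$ such that each $y$ near $x$ admits a point $z$ with

$$G(z)\in W,\qquad\|y-z\|\le\alpha\|QG(y)\|\le\alpha\operatorname{dist}(G(y),F).\tag{7}$$

By (3) and (7), Lemma 3 applies to $\Phi(u)=G(x+u)$ for small $\delta$. As $F\subset C$, it gives

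$$\operatorname{dist}(y,\Omega)\le\gamma\operatorname{dist}(G(y),F)\quad\text{for }y\text{ near }x.\tag{8}$$

We must replace $F$ by $C$. With $z$ as in (7), let $v=G(z)+A(y-z)$. This vector belongs to $\operatorname{Im}A+W$ and tends to $0$ as $y\to x$. By (3) and (7), for $y$ close enough to $x$,

$$\|G(y)-v\|\le\frac{1}{2(1+\beta)}\operatorname{dist}(G(y),F).$$

Condition (c) now gives

$$\operatorname{dist}(G(y),F)\le(1+\beta)\|G(y)-v\|+\beta\operatorname{dist}(G(y),C)\le\tfrac12\operatorname{dist}(G(y),F)+\beta\operatorname{dist}(G(y),C).$$

Together with (8), this proves the error bound with constant $2\beta\gamma$. $\square$

At a local minimizer, $f'(x)$ is nonnegative on $T_\Omega(x)$. Theorem 3 and Lemma 1 thus give:

**Corollary 1** *CRMS implies Abadie's condition, and every local minimizer of (1) satisfying CRMS is a KKT point.*

We turn to approximate KKT points.

**Definition 5 (AKKT)** *A point $x\in\Omega$ is an AKKT point if there are $x^k\to x$ and $\lambda^k\in Y^*$ such that*

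$$\|f'(x^k)+G'(x^k)^*\lambda^k\|\to0,\qquad\sup_{c\in C}\langle\lambda^k,c-G(x)\rangle\to0.$$

In standard form, the second requirement says that the inequality multipliers are eventually nonnegative and that those of inactive constraints tend to zero. The latter can then be deleted, so this is Definition 5 of [6]. As there, complementarity refers to the limit $x$, and $\{\lambda^k\}$ may be unbounded.

**Theorem 4** *An AKKT point that satisfies CRMS is a KKT point.*

**Proof:** Put $A_k=G'(x^k)$. By (a), for large $k$ every $u$ is within $\kappa\|QA_ku\|$ of $A_k^{-1}(W)$. Also $\|A_k-A\|\to0$. Hence Lemma 3 applies to $\Phi=A_k$, with $\alpha=\kappa$ and $\delta=1$, and with $\gamma,\delta'$ independent of $k$.

Let $d\in V(x)$ and fix $t>0$ with $t\|d\|\le\delta'$. For large $k$ there is $u^k$ such that

$$A_ku^k\in F\subset C,\qquad\|u^k-td\|\le\gamma\operatorname{dist}(tA_kd,F).$$

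The sequence $\{u^k\}$ is bounded, and therefore

$$f'(x^k)u^k\ge-\|f'(x^k)+A_k^*\lambda^k\|\,\|u^k\|-\sup_{c\in C}\langle\lambda^k,c\rangle\longrightarrow0.$$

Letting $k\to\infty$, we obtain

$$t\,f'(x)d\ge-\gamma\|f'(x)\|\operatorname{dist}(tAd,F).$$

By (c) and $d\in V(x)$, we have $\operatorname{dist}(tAd,F)\le\beta\operatorname{dist}(tAd,C)=o(t)$ as $t\downarrow0$. Hence $f'(x)d\ge0$. Theorem 3 and item 3 of Lemma 1 complete the proof. $\square$

The next example has infinitely many inequalities. It satisfies neither Robinson's condition nor the splitting hypothesis of the rank theorem.

**Example 1:** Let $E=\ell^\infty/c_0$, with its natural product and order, and let $\pi:\ell^\infty\to E$ be the quotient map. On $X=\ell^\infty\times\mathbb R$ put $s(u,t)=\pi(u-t^2\mathbf 1)$. Consider, at the origin, the constraint

$$G(u,t)=(s,\ s^2-s,\ u-t\mathbf 1)\le0$$

in $E\times E\times\ell^\infty$ with the maximum norm. Take $W=\{0\}\times\{0\}\times\ell^\infty$.

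The kernel of $(QG)'$ is that of $s'$, and lifting $s'd$ through $\pi$ gives (a) with $\kappa=2$. The vector $A(0,1)=(0,0,-\mathbf 1)$ is interior to $F$ in $W$, which gives (b). For $v=(a,-a,w)$, both distances in (c) equal $\max\{\|a\|,\|w_+\|\}$. So CRMS holds.

Robinson's condition fails, since the first two components of any element of $\operatorname{Im}A-C$ have nonnegative sum. Moreover, $\ker QA=c_0\times\mathbb R$ is not complemented in $X$, by Phillips' theorem.

None of the three items of Definition 3 can be omitted.

**Counter-example 1:** Minimize $f(t)=t$ on $\mathbb R$ under each of the following constraints. In each case $\Omega=\{0\}$, the origin is not a KKT point, and exactly one item fails.

- $G(t)=t^2$ and $C=W=\{0\}$ violate (a).
- $G(t)=t^2$, $C=\mathbb R_-$ and $W=\mathbb R$ violate (b).
- $G(t)=(t,0)$, $C=\{c\mid c_2\ge c_1^2\}$ and $W=\{0\}$ violate (c).

## 4 Applications of CRMS

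Our first application is to the safeguarded augmented Lagrangian method for

$$\text{Minimize }f(x),\quad\text{subject to}\quad G(x)\in C,\quad\underline G(x)\in\underline C.\tag{9}$$

Here $G$ takes values in a Hilbert space $Y$, and $P_C$ is the projection onto $C$. The lower-level map $\underline G$ takes values in a Banach space, and $\underline C$ is closed and convex. The subproblems concern the function

$$f(x)+\frac\rho2\operatorname{dist}\Big(G(x)+\frac{\bar\lambda}\rho,\ C\Big)^2.$$

**Algorithm** Take $\varepsilon_k\to0$, a bounded sequence $\{\bar\lambda^k\}\subset Y$, $\rho_1>0$, $\tau\in(0,1)$ and $\eta>1$. At iteration $k$, find $x^k$, $\underline c^k\in\underline C$ and $\nu^k\in N_{\underline C}(\underline c^k)$ such that

$$\|f'(x^k)+G'(x^k)^*\lambda^k+\underline G'(x^k)^*\nu^k\|\le\varepsilon_k,\qquad\|\underline G(x^k)-\underline c^k\|\le\varepsilon_k,\tag{10}$$

where

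$$c^k=P_C\big(G(x^k)+\bar\lambda^k/\rho_k\big),\qquad\lambda^k=\bar\lambda^k+\rho_k\big(G(x^k)-c^k\big)\in N_C(c^k).$$

Choose $\rho_{k+1}\ge\rho_k$ if $k=1$ or $\|G(x^k)-c^k\|\le\tau\|G(x^{k-1})-c^{k-1}\|$. Otherwise choose $\rho_{k+1}\ge\eta\rho_k$.

Any equivalent norm may be used in the last test. With this freedom, the scheme contains the algorithm of [6], up to a constant factor in $\varepsilon_k$.

**Theorem 5** *Let a subsequence of $\{x^k\}$ converge in norm to a feasible point $x$ of (9). Then $x$ is a KKT point of (9) in each of the following cases.*

1. *Both constraints are in standard form, and the joint system satisfies CRMS (for instance, RCPLD) at $x$.*
2. *$\underline G$ is the identity, $\underline c^k=x^k$, and the joint system satisfies the error bound at $x$ (for instance, because it satisfies CRMS).*

*In case 2, $\{\lambda^k\}$ is bounded along the subsequence.*

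**Proof:** Limits are taken along the subsequence. We have $c^k\to G(x)$. Indeed, if $\rho_k\to\infty$ this follows from the continuity of $P_C$, and otherwise it follows from the penalty test. Also $\underline c^k\to\underline G(x)$ by (10).

In case 1, the components of $\lambda^k$ and $\nu^k$ associated with inequalities inactive at $x$ therefore vanish for large $k$. So $x$ is an AKKT point, and Theorem 4 applies.

In case 2, let $r^k=G(x^k)-P_C(G(x^k))$. Since $I-P_C$ is nonexpansive, $\|\lambda^k-\rho_kr^k\|\le\|\bar\lambda^k\|$. By (10), there is $b$ such that

$$\|\rho_kG'(x^k)^*r^k+\nu^k\|\le b.\tag{11}$$

For large $k$ with $r^k\ne0$, the error bound gives a feasible $z^k$ with $\|x^k-z^k\|\le2\alpha\|r^k\|$. The characterization of the projection gives $\langle r^k,G(x^k)-G(z^k)\rangle\ge\|r^k\|^2$. By (3), for large $k$,

$$\langle r^k,G'(x^k)(x^k-z^k)\rangle\ge\tfrac12\|r^k\|^2.$$

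Also $\langle\nu^k,x^k-z^k\rangle\ge0$. Evaluating the functional in (11) at $x^k-z^k$, we find $\rho_k\|r^k\|\le4\alpha b$. Thus $\{\lambda^k\}$ is bounded.

Let $\lambda$ be the weak limit of a further subsequence. Since $c^k\to G(x)$ in norm, $\lambda\in N_C(G(x))$. For $u\in\underline C$, (10) gives

$$\langle f'(x^k)+G'(x^k)^*\lambda^k,\ u-x^k\rangle\ge-\varepsilon_k\|u-x^k\|.$$

In the limit, $-f'(x)-G'(x)^*\lambda\in N_{\underline C}(x)$. $\square$

Case 1 contains Corollary 3 of [6]. The idea of bounding $\rho_kr^k$ through the error bound in case 2 is taken from [5], where the spaces are finite dimensional and the derivatives of the constraints are locally Lipschitz.

Our second application is to conic programming. Let $X$ and $Y$ be Euclidean spaces and let $C$ be cone reducible at $G(x)$. That is, near $G(x)$ we have $C=\Xi^{-1}(K)$, where $K$ is a pointed closed convex cone and $\Xi$ is a smooth submersion vanishing at $G(x)$. Put $\mathcal G=\Xi\circ G$ and $A=\mathcal G'(x)$, and let $F$ be the smallest face of $K$ containing $\operatorname{Im}A\cap K$.

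**Definition 6 (conic CRSC [2])** *Conic CRSC holds at $x\in\Omega$ if $A^*K^\circ$ is closed and the dimension of $\mathcal G'(y)^*F^\perp$ is constant for $y$ near $x$.*

The conic constant rank constraint qualification (CRCQ) of [4, 2] is stronger, since it imposes constant dimension for every face of $K$. Following [22, 23], a face $F$ is *amenable* if there is $\beta_0$ such that $\operatorname{dist}(w,F)\le\beta_0\operatorname{dist}(w,K)$ for all $w\in\operatorname{span}F$.

**Theorem 6** *If conic CRSC holds at $x$ and $F$ is amenable, then the system $\mathcal G(y)\in K$ satisfies CRMS at $x$, and the system $G(y)\in C$ satisfies the error bound at $x$.*

**Proof:** Take $W=\operatorname{span}F$, so that $K\cap W=F$. The rank of $Q\mathcal G'(y)$ is the dimension in Definition 6, so (a) holds. By minimality of $F$, there is $\bar d$ with $A\bar d$ in the relative interior of $F$. This gives (b).

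For (c) we use an argument related to Pataki's closedness criterion [24]. Closedness gives $(A^{-1}K)^\circ=A^*K^\circ$. Let $\xi\in W^\perp$. The vector $A^*\xi$ is orthogonal to $A^{-1}K=A^{-1}F$, so $A^*\xi=A^*\zeta$ for some $\zeta\in K^\circ$. Then $\langle\zeta,A\bar d\rangle=\langle\xi,A\bar d\rangle=0$. Since $\zeta$ is nonpositive on $F$ and vanishes at a relative interior point, $\zeta\in W^\perp$. Consequently,

$$\langle\xi,v\rangle=\langle\zeta,v\rangle\le\|\zeta\|\operatorname{dist}(v,K)\qquad\text{for all }v\in\operatorname{Im}A+W.$$

Apply this to an orthonormal basis of $W^\perp$ and to its negative. We get $b$ such that $\|v-P_Wv\|\le b\operatorname{dist}(v,K)$ on $\operatorname{Im}A+W$. By amenability,

$$\operatorname{dist}(v,F)\le(1+\beta_0)\|v-P_Wv\|+\beta_0\operatorname{dist}(v,K),$$

and (c) follows.

Theorem 3 gives the error bound for $\mathcal G(y)\in K$. The two systems have the same feasible set near $x$. Since $\Xi$ is locally Lipschitz, $\operatorname{dist}(\mathcal G(y),K)$ is at most a constant times $\operatorname{dist}(G(y),C)$ for $y$ near $x$. This gives (2). $\square$

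**Corollary 2** *In nonlinear second-order cone and semidefinite programming, conic CRSC, and hence conic CRCQ, implies the error bound. If it holds at a feasible limit point of the Algorithm run without lower-level constraints, then this point is a KKT point and the corresponding multiplier subsequence is bounded.*

**Proof:** The reduced cone $K$ is a product of Lorentz cones, semidefinite cones, half-lines and zero cones. For each face $F$, the projection $P_W$ maps $K$ into $F$. For a boundary ray of a Lorentz cone this follows from self-duality. For a face of a semidefinite cone, $P_W$ has the form $S\mapsto\Pi S\Pi$ with $\Pi$ an orthogonal projector. The remaining cases are trivial, and the property passes to products.

Hence $\operatorname{dist}(w,F)\le\|w-P_WP_Kw\|\le\operatorname{dist}(w,K)$ for $w\in W$, and every face is amenable. Apply Theorem 6, and then case 2 of Theorem 5 with $\underline C=X$. $\square$

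Amenability cannot be removed from Theorem 6.

**Counter-example 2:** Lourenço, Roshchina and Saunderson [23] construct a pointed closed convex cone $K\subset\mathbb R^4$ with a face $F$ that is not amenable, although $K^\circ+F^\perp$ is closed. Let $X=W=\operatorname{span}F$, let $G$ be the inclusion into $\mathbb R^4$, and take $C=K$, $x=0$ and $\Xi$ the identity. Then $A^*K^\circ=(K^\circ+F^\perp)\cap W$ is closed. As $G$ is linear, even conic CRCQ holds. By homogeneity, an error bound at $0$ would make $F$ amenable, so there is none.

## 5 Constant rank condition with discontinuous gradients

We return to finitely many constraints in standard form on $\mathbb R^n$, and we drop all continuity assumptions on the gradients. Halkin [19] used Brouwer's theorem to prove a multiplier rule for such data. It gives KKT conditions under the Mangasarian–Fromovitz condition. We show that redundant constraints can be allowed too.

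We need two classical results.

- Browder's theorem [16]: if $D\subset\mathbb R^r$ is a closed ball and $\phi:[0,t]\times D\to D$ is continuous, then $\{(s,u)\mid\phi(s,u)=u\}$ contains a connected set meeting both $s=0$ and $s=t$.
- Sard's lemma for differentiable maps [25]: a differentiable map from an open subset of $\mathbb R^q$ to $\mathbb R^q$ sends the set where its Jacobian is singular to a null set.

Let $J_-$ be the set of $j\in\mathcal A(x)$ such that $g_j'(x)$ vanishes on $V(x)$. This is the set used in the proof of Theorem 2, by (5) and the choice of $\bar\mu$. Put $H=(h,g_{J_-})$.

**Theorem 7** *Let $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be differentiable near $x\in\Omega$. If $\operatorname{rank}H'(y)\le\operatorname{rank}H'(x)$ for all $y$ near $x$, then Abadie's condition holds at $x$. In particular, if $x$ is a local minimizer of (1), then it is a KKT point.*

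When the gradients are continuous at $x$, RCPLD implies this rank bound, by the proof of Theorem 2. So Theorem 7 contains Theorem 3 of [6].

**Proof:** The directions $d\in V(x)$ with $g_j'(x)d<0$ for all $j\in\mathcal A(x)\setminus J_-$ are dense in $V(x)$. Since $T_\Omega(x)$ is closed and contained in $V(x)$, it suffices to show that each such $d$ is tangent. Note that $H'(x)d=0$.

Let $r=\operatorname{rank}H'(x)$. If $r=0$, then $H$ vanishes near $x$, and $x+td\in\Omega$ for small $t>0$. Assume $r\ge1$. Let $c$ consist of $r$ components of $H$ with independent gradients at $x$, and let $E$ be a right inverse of $c'(x)$. With $\psi(s,u)=x+sd+Eu$, we have

$$c(\psi(s,u))=u+o(|s|+\|u\|).$$

Fix $\varepsilon>0$ so small that $g_j'(x)(d+Eu)<0$ whenever $\|u\|\le\varepsilon$ and $j\in\mathcal A(x)\setminus J_-$. For all small $t>0$, on the cylinder $Z_t=[0,t]\times B(0,\varepsilon t)$,

$$\|c(\psi(s,u))-u\|\le\varepsilon t/2,\qquad\|c(\psi(0,u))-u\|\le\|u\|/2.\tag{12}$$

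Let $a\in\mathbb R^r$ with $\|a\|\le\varepsilon t/2$. Browder's theorem applies to $\phi(s,u)=u-c(\psi(s,u))+a$. It gives a connected set $\Gamma_a\subset Z_t$ that meets both ends of the cylinder and on which $c\circ\psi=a$.

Let $H_i$ be any other component of $H$. The map $(c,H_i)\circ\psi$ takes values in $\mathbb R^{r+1}$, and by the rank bound its Jacobian is singular throughout $Z_t$. So the image of $Z_t$ is null. By Fubini's theorem, $H_i(\psi(\Gamma_a))$ is a null subset of $\mathbb R$ for almost every $a$. Being connected, it is then a single point. Hence there is a sequence $a^k\to0$ such that $H\circ\psi$ is constant on each $\Gamma_{a^k}$.

Choose $(0,u^k),(t,w^k)\in\Gamma_{a^k}$. By (12), $\|u^k\|\le2\|a^k\|\to0$, and so

$$H(\psi(t,w^k))=H(\psi(0,u^k))\to H(x)=0.$$

Let $w$ be a limit point of $\{w^k\}$ and put $y=\psi(t,w)$. Then $H(y)=0$. For $j\in\mathcal A(x)\setminus J_-$ and small $t$, the choice of $\varepsilon$ gives

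$$g_j(y)=t\,g_j'(x)(d+Ew/t)+o(t)<0.$$

The inactive constraints hold by continuity. Thus $y\in\Omega$ and $\|y-x-td\|\le\|E\|\varepsilon t$. Since $\varepsilon$ can be arbitrarily small, $d\in T_\Omega(x)$. The last assertion follows from Farkas' lemma. $\square$

The other two conclusions of Section 3 do not extend to this generality.

**Counter-example 3:** Both constraints below are differentiable on $\mathbb R^2$, once extended by continuity, and satisfy the rank bound at the origin.

The function $h(y)=y_2^3/(y_2^2+y_1^4)$ satisfies $|h(y)-y_2|\le y_1^2/2$, so $\nabla h(0)=(0,1)$. Its zero set is $\{y_2=0\}$. At $(t,t^3)$, $t>0$, the distance to this set is $t^3$, while $|h|\le t^5$. The error bound fails.

Now let $\varphi(t)=t+2t^2\sin(1/t)$, $h(y)=y_2-\varphi(y_1)$ and $f(y)=y_2$. The zeros of $\varphi'$ accumulate at $0$, so the origin is an AKKT point. It is not a KKT point, since $\nabla h(0)=(-1,1)$.

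## 6 Final Remarks

We have shown that the three consequences of RCPLD established in [6] hold under CRMS, for closed convex sets in arbitrary Banach spaces, provided that the derivatives are continuous at the point. For finitely many constraints in $\mathbb R^n$, the rank bound of Theorem 7 gives Abadie's condition even without that continuity.

Some questions remain. Theorem 5 concerns limits in norm, while in infinite dimensions one often has only weak limits. It also leaves open the case of a nonpolyhedral set $C$ combined with lower-level constraints that are satisfied inexactly. Finally, our passage from RCPLD to the rank bound uses the continuity of the gradients at $x$. We do not know whether Definition 1, read literally, is a constraint qualification for merely differentiable data.
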